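\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Prj}{\mathrm{Pr}}

\title{Optimal sampling rates for eigenfunctions of integral operators with discontinuous kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dias obtained the uniform rate $\sqrt{\ln n/n}$ for eigenfunctions of empirical integral operators with discontinuous kernels, built from $n$ independent points. We determine the best rate when the points may be chosen, subject to weak convergence of the empirical measures. Suppose that the space has covering numbers $O(\delta^{-m})$, and that the kernel is bounded, has degrees bounded below and has mean oscillation $O(\delta^{m'})$, with $m'<m$. The optimal rate over this class is $n^{-\frac12-\frac{m'}{2m}}$ with positive weights and $n^{-\frac12-\frac{m'}{2(m+m')}}$ with equal weights. For a smooth positive kernel cut off at a fixed small distance, on any closed Riemannian manifold of dimension $m\geq2$ with a smooth positive density, the optimal rate for a sufficiently large finite family of eigenfunctions is $n^{-\frac12-\frac1{2m}}$, with or without weights.
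\end{abstract}

\section{Introduction}

Spectral methods in data analysis replace a probability measure $\mu$ on a space $\X$ by points $x_1,\dots,x_n$, and an integral operator by the matrix
\[
\frac1n\big(k(x_i,x_j)\big)_{1\le i,j\le n},
\]
normalized by its row sums. The eigenvectors extend to functions on $\X$, which should be close to the eigenfunctions of the integral operator.

For independent points, Koltchinskii and Gin\'e \cite{KG} proved convergence of the spectra of kernel matrices. Von Luxburg, Belkin and Bousquet \cite{LBB} proved uniform convergence of eigenfunctions for continuous positive kernels, with rate $n^{-1/2}$ for the Gaussian kernel. Dias \cite{Dias} replaced continuity by a bound on the mean oscillation of $k$ and obtained the rate $\sqrt{\ln n/n}$. His motivating example is $k(x,y)=\chi_{B_r(x)}(y)$, which gives the symmetrized AMV Laplacian of \cite{DT}. Divol \cite{Divol} studies the spectral stability of related operators, and \cite{GLV} gives minimax rates for Laplace--Beltrami eigenpairs. These results also concern independent samples.

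Often the points can be chosen, as quadrature nodes or as landmarks in a much larger data set. We ask how much of the error is caused by randomness and how much is forced by the discontinuity. Theorems \ref{thm:upper} and \ref{thm:sharp} answer this for the class of kernels in \cite{Dias}, in the range $m'<m$. There are two optimal exponents, because equal weights can cost a power of $n$. Theorem \ref{thm:manifold} treats the motivating example on every closed manifold of dimension $m\ge2$. For a fixed small radius and a large enough finite family of eigenfunctions, the optimal error has exact order $n^{-\frac12-\frac1{2m}}$. So about $N^{m/(m+1)}$ points are necessary and sufficient for accuracy $N^{-1/2}$.

This exponent is familiar from discrepancy theory, since for the ball kernel the error in the degree function is the discrepancy of the points with respect to balls of radius $r$. The classical lower bounds do not apply, because our operator has only one radius. Beck \cite{Beck} averages over all radii, and Montgomery \cite{Mont} uses two. For one radius, the sharp bound was proved for special radii on spheres \cite{BMS} and on two-point homogeneous spaces \cite{BGGM}, while in mean square it fails on tori of dimension $1$ modulo $4$ \cite{PS}. The difficulty is that opposite sides of a sphere can cancel. We do not bound the degree function from below. We show instead that several eigenfunctions weight the two sides differently, so that the linearized eigenvalue equations form an elliptic system. Independent weights remove a similar cancellation for X-ray transforms with conjugate points \cite{HMS}. An interpolation norm then controls the nonlinear normalization, with no assumption on the spacing of the points.

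For upper bounds on discrepancy, stratified sampling loses a factor $\sqrt{\ln n}$; see \cite{BCCGT}. Matou\v{s}ek \cite{Mat95} removed such factors under a bound on the shatter function, which controls every subset of the points. The hypotheses of \cite{Dias} give control only with respect to $\mu$, and this is the source of the second exponent. Our construction combines the chaining and reweighting ideas of \cite{Mat95,Mat96} with the partial colouring theorem of Lovett and Meka \cite{LM}. On manifolds, a smoothing estimate for spherical means takes the place of the shatter function.

\section{Definitions and statement of results}

Let $(\X,\dist)$ be a compact metric space, $\mu$ a Borel probability measure and $k\geq0$ a symmetric Borel kernel. Let $B(\X)$ be the space of bounded Borel functions, with the supremum norm $\|\cdot\|$. Balls are open, and $\nu(f)=\int f\,d\nu$. For a probability measure $\nu$ put
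\[
P_\nu f(x)=\int k(x,y)f(y)\,d\nu(y),\qquad d_\nu=P_\nu1.
\]
When $\inf d_\nu>0$, define
\[
T_\nu f=\frac12\left(\frac{P_\nu f}{d_\nu}+P_\nu\Big(\frac f{d_\nu}\Big)\right),\qquad m_\nu=T_\nu1,\qquad U_\nu=m_\nu-T_\nu,\qquad U'_\nu=I-T_\nu .
\]
For an empirical measure these are the operators of \cite{Dias}. We treat both at once by writing
\[
A_\nu=q_\nu-T_\nu,\qquad q_\nu=1+\iota(m_\nu-1),
\]
where $\iota=1$ gives $U_\nu$ and $\iota=0$ gives $U_\nu'$. Explicitly,
\begin{equation}\label{eq:A}
-2A_\nu f=\frac{P_\nu f}{d_\nu}+P_\nu\Big(\frac f{d_\nu}\Big)-\iota fP_\nu\Big(\frac1{d_\nu}\Big)-(2-\iota)f.
\end{equation}

Let $L_\delta$ be the number of balls of radius $\delta$ needed to cover $\X$. Let
$k_\delta(x;z)=\sup_{y\in B_\delta(x)}|k(x,z)-k(y,z)|$, which is assumed Borel in $z$. Throughout we make the hypotheses of \cite[Theorem 3]{Dias}: for $0<\delta\le1$,
\begin{equation}\label{H}\tag{H}
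\sup k<\infty,\qquad \inf d_\mu>0,\qquad L_\delta\le C_L\delta^{-m},\qquad \sup_x\mu\big(k_\delta(x;\cdot)\big)\le C_\omega\delta^{m'} .
\end{equation}

Under \eqref{H}, the functions $d_\mu$ and $q_\mu$ are continuous, and $T_\mu$ is symmetric on $L^2(\mu)$ and maps it compactly into $C(\X)$. Call an eigenvalue $\lambda$ of $A_\mu$ \emph{regular} if it is not in the range of $q_\mu$. These are the eigenvalues considered in \cite{Dias}. Their eigenfunctions satisfy $u=(q_\mu-\lambda)^{-1}T_\mu u$, so they are continuous and determined by their class in $L^2(\mu)$. By symmetry and Fredholm theory, regular eigenvalues are real, isolated, semisimple and of finite multiplicity.

Let $\Sigma$ be a finite set of regular eigenvalues and $E$ the sum of their eigenspaces. Let $V\subset\mathbb C$ be a union of small discs centred at the points of $\Sigma$, whose closures are disjoint and avoid both the range of $q_\mu$ and the rest of the spectrum. Let $\Prj_\nu$ be the spectral projection of $A_\nu$ associated with $V$, and put
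\[
\err_\Sigma(\nu)=\sup\{\|u-\Prj_\nu u\|:u\in E,\ \|u\|\le1\},
\]
with the value $+\infty$ if the projection is not defined.

A \emph{sampling scheme} is a sequence of probability measures $\nu_n$, each supported on at most $n$ points, that converges weakly to $\mu$. It is \emph{unweighted} if $\nu_n=\frac1n\sum_{i=1}^n\delta_{x_{n,i}}$, with repetitions allowed. The points may depend on $\mu$ and $k$. Constants $C,c>0$ never depend on $n$.

\begin{thm}\label{thm:upper}
Assume \eqref{H} with $0<m'<m$. There are a sampling scheme $(\nu_n)$ and an unweighted sampling scheme $(\bar\nu_n)$ such that, for both operators and every finite set $\Sigma$ of regular eigenvalues,
\[
\err_\Sigma(\nu_n)=O\big(n^{-\frac12-\frac{m'}{2m}}\big),\qquad
\err_\Sigma(\bar\nu_n)=O\big(n^{-\frac12-\frac{m'}{2(m+m')}}\big).
\]
\end{thm}

\begin{thm}\label{thm:sharp}
Let $0<m'<m$. There are two triples $(\X,\mu,k)$ satisfying \eqref{H}, with $\mu$ non-atomic of full support and $\frac14\le k\le2$, for which $U_\mu=U'_\mu$ and the second smallest eigenvalue is simple and equal to $\frac12$. For $\Sigma=\{\frac12\}$ and either operator:
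\begin{enumerate}
\item in the first, every sampling scheme satisfies $\liminf_n n^{\frac12+\frac{m'}{2m}}\err_\Sigma(\nu_n)>0$;
\item in the second, every unweighted sampling scheme satisfies $\liminf_n n^{\frac12+\frac{m'}{2(m+m')}}\err_\Sigma(\nu_n)>0$.
\end{enumerate}
\end{thm}

By the \emph{Riemannian setting} we mean the following. The space $\X$ is a closed connected smooth Riemannian manifold of dimension $m\ge2$, the measure $\mu$ has a smooth positive density, and
\[
k(x,y)=\tilde k(x,y)\chi_{B_r(x)}(y).
\]
Here $\tilde k$ is smooth, symmetric and positive, and $r>0$ is fixed, with $2r$ less than the injectivity radius. In this setting
\begin{equation}\label{eq:shell}
k_\delta(x;\cdot)\le C\delta+C\chi_{\mathcal S_\delta(x)},\qquad \mathcal S_\delta(x):=\{y:|\dist(x,y)-r|\le\delta\},
\end{equation}
so \eqref{H} holds with $m'=1$.

\begin{thm}\label{thm:manifold}
In the Riemannian setting the following hold.
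\begin{enumerate}
\item There is an unweighted sampling scheme with $\err_\Sigma(\nu_n)=O(n^{-\frac12-\frac1{2m}})$, for both operators and every finite set $\Sigma$ of regular eigenvalues.
\item In each of the cases below there is $c>0$ such that every sampling scheme satisfies
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ n^{\frac12+\frac1{2m}}\err_\Sigma(\nu_n)\ge c .
\end{equation}
\begin{enumerate}
\item The operator is $U'$, and $\Sigma$ contains all eigenvalues with $|1-\lambda|\ge\tau_0$, where $\tau_0=\tau_0(\X,\mu,k)>0$.
\item The operator is $U$, the radius is at most $r_0(\X,\mu,\tilde k)>0$, and $\Sigma$ contains all eigenvalues in $[0,\frac14]$. These are finite in number and regular.
\item The operator is $U$ or $U'$, the space is the unit sphere with its uniform measure, $\tilde k=1$, $r\le\pi/3$, and $\Sigma$ contains the eigenvalue of the coordinate functions.
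\end{enumerate}
\end{enumerate}
\end{thm}

\begin{remark}
As in \cite{Dias}, the error is measured on all of $\X$. We claim no lower bound for the error at the sample points alone. Likewise, \eqref{eq:lower} concerns the largest error in $E$, and is not claimed for each eigenfunction separately.
\end{remark}

\section{Functional analysis preliminaries}

In this section we compare $\err_\Sigma$ with quantities that involve no spectral projection, and we recall the mapping properties of integration over balls. The first proposition is a deterministic form of the compactness arguments in \cite{Anselone,LBB,Dias}.

Let $u=(u_1,\dots,u_p)$ be a basis of $E$ made of real eigenfunctions, so that $A_\mu u=\Lambda u$ for a diagonal matrix $\Lambda$. We shorten the subscript $\nu_n$ to $n$.

\begin{prop}\label{prop:pert}
Suppose that a sampling scheme satisfies, for all $x\in\X$ and $g\in C(\X)$,
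\begin{equation}\label{K}\tag{K}
P_ng(x)\to P_\mu g(x),\qquad \lim_{\delta\to0}\limsup_n\nu_n\big(k_\delta(x;\cdot)\big)=0.
\end{equation}
Then $P_ng\to P_\mu g$ uniformly for $g\in C(\X)$, and the following hold for large $n$.
\begin{enumerate}
\item $\err_\Sigma(\nu_n)\le C\max_g\|P_ng-P_\mu g\|$, where $g$ runs over $1$, $1/d_\mu$, $u_i$ and $u_i/d_\mu$.
\item There are matrices $\Lambda_n\to\Lambda$ with $\|\Lambda_nu-A_nu\|\le C\err_\Sigma(\nu_n)$, where $C$ does not depend on the scheme.
\end{enumerate}
\end{prop}

\begin{proof}
Call a bounded sequence $(f_n)$ asymptotically equicontinuous if
\[
\lim_{\delta\to0}\limsup_n\sup_{\dist(x,x')<\delta}|f_n(x)-f_n(x')|=0 .
\]
By the Arzel\`a--Ascoli argument, each of its subsequences has a further subsequence converging uniformly to a continuous function. By \eqref{K} and the compactness of $\X$, the sequence $P_nf_n$ has this property, uniformly over $\|f_n\|\le1$. Hence $P_ng\to P_\mu g$ uniformly for continuous $g$. It follows that $d_n\to d_\mu$, $q_n\to q_\mu$ and $T_ng\to T_\mu g$ uniformly. It also follows that $T_nf_n$ is asymptotically equicontinuous, uniformly over $\|f_n\|\le 1$.

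We claim that $(z-A_n)^{-1}$ exists and is uniformly bounded for $z\in\partial V$ and large $n$. Since $z-A_n$ is a finite rank perturbation of an invertible operator, it suffices to bound it from below. Suppose that along a subsequence $\|f_n\|=1$, $z_n\to z\in\partial V$ and $(z_n-A_n)f_n\to0$. Then $f_n=(q_n-z_n)^{-1}T_nf_n+o(1)$ has a continuous limit point $f$. It satisfies $\|f\|=1$ and $A_\mu f=zf$, which is impossible.

If $g$ is continuous, so is $(z-A_\mu)^{-1}g$. The resolvent identity therefore gives $\Prj_ng\to\Prj_\mu g$. If $A_\mu u_i=\lambda_iu_i$, it gives
\[
\Prj_nu_i-u_i=\frac1{2\pi \mathrm i}\oint_{\partial V}\frac{(z-A_n)^{-1}(A_n-A_\mu)u_i}{z-\lambda_i}\,dz .
\]
Part 1 now follows from \eqref{eq:A} and $\|P_n(f/d_n-f/d_\mu)\|\le C\|f\|\,\|d_n-d_\mu\|$.

For part 2, use the identity
\[
(z-A_n)^{-1}=(z-q_n)^{-1}-(z-q_n)^{-1}T_n(z-A_n)^{-1}.
\]
The first term has zero integral over $\partial V$, so $\Prj_nf_n$ is asymptotically equicontinuous whenever $f_n$ is bounded. If $\Prj_n$ had rank greater than $p$ infinitely often, we could choose $f_n=\Prj_nf_n$ with $\|f_n\|=1$ and $\Prj_\mu f_n=0$. A limit point $f$ would have norm one and satisfy $f=\Prj_\mu f=0$.

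Since $\Prj_nu\to u$, the components of $\Prj_nu$ thus form a basis of the range of $\Prj_n$. So $A_n\Prj_nu=\Lambda_n\Prj_nu$ for some matrix $\Lambda_n$. The left side tends to $\Lambda u$, whence $\Lambda_n\to\Lambda$. Finally, $\Lambda_nu-A_nu=(\Lambda_n-A_n)(u-\Prj_nu)$ and $\|A_n\|\le\|q_\mu\|+\|m_\mu\|+o(1)$.
\end{proof}

For the rest of the section we work in the Riemannian setting. There every sampling scheme satisfies \eqref{K}, by \eqref{eq:shell} and the portmanteau theorem. Let $\Delta\ge0$ be the Laplace--Beltrami operator, and put
\[
\|f\|_{H^s}=\|(1+\Delta)^{s/2}f\|_{L^2},\qquad \kappa=\frac{m+1}2.
\]
We identify functions with measures through the Riemannian volume.

We use the following facts \cite[Sections 25.2--25.3]{Hor} about a classical Fourier integral operator of order $\ell$ associated with the graph of a homogeneous canonical transformation.
\begin{itemize}
\item It is bounded from $H^s$ to $H^{s-\ell}$ for all $s$, and it has order $\ell-1$ if its principal symbol vanishes.
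\item Composing it on the left with a pseudodifferential operator multiplies the principal symbols.
\item If it is elliptic, it has a parametrix of order $-\ell$.
\end{itemize}

For smooth $a:\X\times\X\to\mathbb R^p$ let $Q_a\xi(x)=\int_{B_r(x)}a(x,y)\,d\xi(y)$. Let $\mathcal Rf(x)$ be the surface integral of $f$ over $\partial B_r(x)$. For a unit vector $\theta\in T_x\X$ write $y_\pm=\exp_x(\pm r\theta)$.

\begin{lemma}\label{lem:fio}
For all $s$, the operators $Q_a:H^s\to H^{s+\kappa}$ and $\mathcal R:H^s\to H^{s+\kappa-1}$ are bounded. If $a(x,y_+)$ and $a(x,y_-)$ are linearly independent for every $(x,\theta)$, then
\[
GQ_a=I+K,
\]
where $G:H^{s+\kappa}\to H^s$ and $K:H^{s-1}\to H^s$ are bounded for all $s$.
\end{lemma}

\begin{proof}
The kernel of $Q_a$ is smooth away from the smooth hypersurface $\dist(x,y)=r$. Near it, up to a smooth function, the kernel equals
\[
\frac1{2\pi\mathrm i}\int e^{\mathrm i\tau(r-\dist(x,y))}a(x,y)\frac{\chi(\tau)}{\tau}\,d\tau ,
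\]
where $\chi$ is smooth, vanishes near $0$ and equals $1$ for $|\tau|\ge1$. The parts $\pm\tau>0$ define Fourier integral operators $Q_a^\pm$ of order $-1+\frac12-\frac m2=-\kappa$. By the Gauss lemma, their canonical relations join a covector at $x$ with direction $\theta$ to its image at $y_\pm$ under the unit speed geodesic flow. So both are canonical graphs. The operator $Q_1^+$ is elliptic, and the principal symbol of $Q_a^\pm$ is $a(x,y_\pm)$ times that of $Q_1^\pm$. The operator $\mathcal R$ has the same phase and an amplitude of order $0$. This proves the first assertion.

Under the independence assumption there is a smooth $b(x,\theta)\in\mathbb R^p$ with $b\cdot a(x,y_+)=1$ and $b\cdot a(x,y_-)=0$. Let $B$ be a row of pseudodifferential operators of order $0$ with principal symbol $b$. Then $BQ_a^+-Q_1^+$ and $BQ_a^-$ have order $-\kappa-1$. Take for $G$ a parametrix of $Q_1^+$ composed with $B$.
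\end{proof}

In particular $d_\mu$ and $m_\mu$ are smooth. So are the eigenfunctions of regular eigenvalues, as one sees by iterating $u=(q_\mu-\lambda)^{-1}T_\mu u$.

\section{Construction of the sample points}

Here we prove the upper bounds. We start from a large independent sample and gradually round its weights to $0$ or $1/n$. The rounding uses \cite[Theorem 4]{LM}, with starting point $0$ and the approximation parameter sent to zero by compactness.

\begin{thm}[Lovett--Meka]\label{thm:LM}
Let $v_1,\dots,v_N\in\mathbb R^s$ and $c_1,\dots,c_N\ge0$ satisfy $\sum_je^{-c_j^2/16}\le s/16$. Then there is $z\in[-1,1]^s$, with at least $s/2$ coordinates equal to $\pm1$, such that $|\langle z,v_j\rangle|\le c_j|v_j|$ for all $j$.
\end{thm}

Put $D=m/m'>1$ and $\delta_l=2^{-l/m'}$. For $l\ge0$ let $\X_l$ be a maximal $\delta_l$-separated set, so that $|\X_l|\le C2^{lD}$. For $l\geq1$ and $x\in\X_l$ choose $\hat x\in\X_{l-1}$ with $\dist(x,\hat x)<\delta_{l-1}$. Let $\mathcal K_l$ consist of the functions
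\[
k_{\delta_l}(x;\cdot),\qquad k(x,\cdot)-k(\hat x,\cdot),\qquad x\in\X_l .
\]
For $l=0$, omit the term $k(\hat x,\cdot)$ and add the constant function $1$. In the Riemannian setting, also add $\chi_{B_{\delta_l}(x)}$ to $\mathcal K_l$ for each $x\in\X_l$.

Choose real functions $g_0=1,g_1,g_2,\dots$ in the unit ball of $C(\X)$ with dense span. We require the span to contain $1/d_\mu$, and also $f$ and $f/d_\mu$ for each eigenfunction $f$ of a regular eigenvalue of either operator. This is possible because there are countably many such eigenvalues. Set
\[
\mathcal F_j=\{2^{-i}g_i\phi,\ 2^{-i}|g_i\phi|\ :\ 0\le i\le j,\ \phi\in\mathcal K_{j-i}\}.
\]
By \eqref{H},
\begin{equation}\label{eq:F}
|\mathcal F_j|\le C2^{jD},\qquad \|f\|\le C,\qquad \mu(|f|)\le C2^{-j}\quad(f\in\mathcal F_j).
\end{equation}
Given $n$, let $J=\lceil\log_2n\rceil$. For a signed measure $\xi$ let
\[
\mathcal E(\xi)=\sum_{j=0}^J\max_{f\in\mathcal F_j}|\xi(f)| .
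\]

The next lemma is needed only on manifolds. It says that a well spread measure of small mass charges few shells heavily.

\begin{lemma}\label{lem:shells}
In the Riemannian setting, let $\zeta$ be a positive measure of mass at most $\eta\le1$. Suppose that $\zeta(B_\rho(x))\le C(\rho^m+\epsilon)$ for all $x$ and all $\rho\ge2^{-J}$. Then for $j\le J$,
\[
\sum_{f\in\mathcal F_j}\zeta(|f|)^2\le C2^{j(m-2)}\eta\,(\eta^{1/2}+2^j\epsilon).
\]
\end{lemma}

\begin{proof}
The right side is nondecreasing in $j$ and $\sum_i4^{-i}<\infty$, so it suffices to prove the bound for $\mathcal K_j$. Let $\delta=2^{-j}$. The balls $B_\delta(x)$, $x\in\X_j$, have bounded overlap, so their indicators contribute $O(\eta^2)$. The other functions are bounded in modulus by $C\delta+C\chi_{\mathcal S_{2\delta}(x)}$, and the terms $C\delta$ contribute $O(\delta^{2-m}\eta^2)$.

For the shells, put $F(z)=\delta^{-m}\zeta(B_{4\delta}(z))$. If $x'\in B_{\delta/2}(x)$ and $y\in\mathcal S_{2\delta}(x)$, then $y$ is within $3\delta$ of $\partial B_r(x')$. So $B_{4\delta}(y)$ meets this sphere in area at least $c\delta^{m-1}$. Hence $\zeta(\mathcal S_{2\delta}(x))\le C\delta\,\mathcal RF(x')$. The balls $B_{\delta/2}(x)$, $x\in\X_j$, are disjoint, and the kernel of $(1+\Delta)^{-(m-1)/2}$ is $O(1/\dist)$. Lemma \ref{lem:fio} therefore gives
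\[
\sum_{x\in\X_j}\zeta(\mathcal S_{2\delta}(x))^2\le C\delta^{2-m}\|\mathcal RF\|_{L^2}^2\le C\delta^{2-m}\iint\frac{F(z)F(z')}{\dist(z,z')}\,dz\,dz' .
\]
Now $\int F\le C\eta$, and for each $z$,
\[
\int\frac{F(z')\,dz'}{\dist(z,z')}\le C\int\frac{d\zeta(y)}{\delta+\dist(z,y)}
\le C\sum_{\rho\in\{\delta,2\delta,4\delta,\dots\}}\frac{\min(\eta,\rho^m+\epsilon)}\rho\le C\Big(\eta^{1-\frac1m}+\frac\epsilon\delta\Big).
\]
Since $m\ge2$, the lemma follows.
\end{proof}

\begin{prop}\label{prop:round}
For large $n$ there is a probability measure $\nu$ with $\mathcal E(\nu-\mu)\le Cn^{-\alpha}$ in each of these cases:
\begin{enumerate}
\item[(a)] $\alpha=\frac12+\frac1{2D}$, and $\nu$ is supported on at most $2n$ points;
\item[(b)] $\alpha=\frac12+\frac1{2(D+1)}$, and $\nu$ is an average of $n$ Dirac masses;
\item[(c)] the setting is Riemannian, $\alpha=\frac12+\frac1{2m}$, and $\nu$ is an average of $n$ Dirac masses.
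\end{enumerate}
\end{prop}

\begin{proof}
By the law of large numbers there are $N>n$ points $y_i$ whose empirical measure $\nu$ satisfies $\mathcal E(\nu-\mu)\le1/n$. We modify its weights $w_i$ in steps, keeping $0\le w_i\le1/n$ and $\sum w_i=1$. Call $i$ \emph{free} if $0<w_i<1/n$. We assume inductively that before each step
\begin{equation}\label{eq:ind}
\mathcal E(\nu-\mu)\le\epsilon_n:=n^{-\alpha}\ln n .
\end{equation}

\emph{One step.} Suppose that $s'>2\ln n$ indices are free. Let $I$ consist of the $s=\lceil s'/2\rceil$ lightest of them. For $i\in I$ we have $w_i\le\beta:=1/\max(n,s)$. Let $w_i+b_i$ be the nearer of $0$ and $1/n$ to $w_i$, and put
\[
\zeta=\sum_{i\in I}w_i\delta_{y_i},\qquad v_f=(b_if(y_i))_{i\in I}.
\]
By \eqref{eq:F} and \eqref{eq:ind}, for $f\in\mathcal F_j$ and $j\le J$,
\begin{equation}\label{eq:v}
|v_f|^2\le C\beta\,\zeta(|f|),\qquad \zeta(|f|)\le C2^{-j}+\epsilon_n .
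\end{equation}

Let $j_s$ be the largest integer with $2^{j_sD}\le c_0s$, where $c_0$ is a small constant. For large $n$ we have $j_s\geq0$. Given $\tau>0$, call a pair $(j,f)$ with $f\in\mathcal F_j$ \emph{exceptional} if
\[
j_s<j\le J,\qquad 2^{-j}\ge\tau,\qquad \zeta(|f|)>\tau .
\]
Call $\tau$ \emph{admissible} if there are at most $s/32$ exceptional pairs.

For admissible $\tau$, apply Theorem \ref{thm:LM} to the vectors $v_f$. Use the threshold $0$ for exceptional pairs and for $j\le j_s$, and the threshold $j-j_s$ otherwise. The sum in its hypothesis is at most $s/32+C2^{j_sD}$, which is at most $s/16$ if $c_0$ is small. After changing the sign of $z$ if necessary, at least $s/4$ of its coordinates equal $1$.

Replace $w_i$ by $w_i+z_ib_i$ for $i\in I$. The weights stay in $[0,1/n]$, and their sum is unchanged because $1\in\mathcal F_0$. At most $7s'/8$ indices remain free. A pair with $j>j_s$ that is not exceptional has $\zeta(|f|)\le C\min(2^{-j},\tau)+\epsilon_n$. Summing over $j$ and using \eqref{eq:v}, we find that the step increases $\mathcal E(\nu-\mu)$ by at most
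\begin{equation}\label{eq:cost}
C\sqrt{\beta\tau}\,\ln^2\Big(2+\frac{s^{-1/D}}\tau\Big)+C\sqrt{\beta\epsilon_n}\,\ln^2n .
\end{equation}

\emph{Summation.} The value of $s$ lies in each dyadic interval for a bounded number of steps. So the second terms in \eqref{eq:cost} add up to at most $C\sqrt{\epsilon_n/n}\,\ln^3n$, which is $o(n^{-\alpha})$ because $\alpha<1$. The choice $\tau=2^{-j_s}$ is always admissible, and it bounds the first term by
\begin{equation}\label{eq:cost1}
C\max(n,s)^{-1/2}s^{-1/(2D)}.
\end{equation}

In case (a), stop as soon as $s'\le n$. At most $n$ weights equal $1/n$, so at most $2n$ are nonzero. The costs \eqref{eq:cost1} add up to $O(n^{-\alpha})$.

In cases (b) and (c), continue until $s'\le2\ln n$. The free weights add up to a multiple of $1/n$, so we can round them all without changing their sum. This costs $O(n^{-1}\ln^2n)=o(n^{-\alpha})$.

In case (b), let $s_*=n^{D/(D+1)}$. The costs \eqref{eq:cost1} with $s\ge s_*$ add up to $O(n^{-\alpha})$. For $s<s_*$ take $\tau=Cs/n$, which is admissible because $\zeta$ has mass at most $s/n$. The first term of \eqref{eq:cost} is then at most $Cn^{-1}\sqrt s\,\ln^2(2s_*/s)$. These terms add up to $O(\sqrt{s_*}/n)=O(n^{-\alpha})$.

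In case (c), for $s\le n$ put $\eta=s/n$ and $\tau=n^{-1/m}\eta^\gamma$, where $\gamma=1/(10(m+1))$. The families $\mathcal F_j$ contain the indicators of the net balls, so \eqref{eq:ind} allows us to apply Lemma \ref{lem:shells} with $\epsilon=\epsilon_n$. Exceptional pairs occur for $O(\ln(2/\eta))$ values of $j$. Moreover $n^{1/m}\epsilon_n\le n^{-1/5}\le\eta^{1/5}$ for large $n$. By Chebyshev's inequality, the number of exceptional pairs is at most
\[
C\ln(2/\eta)\,\tau^{-m}\eta\,(\eta^{1/2}+\epsilon_n/\tau)\le Cs\,\eta^{1/10}\ln(2/\eta).
\]
So $\tau$ is admissible when $\eta\le\eta_0$, for some constant $\eta_0>0$. The first term of \eqref{eq:cost} is then at most $Cn^{-\alpha}\eta^{\gamma/2}\ln^2(2/\eta)$. These terms add up to $O(n^{-\alpha})$, and so do the costs \eqref{eq:cost1} with $s>\eta_0n$.

In every case the accumulated error is at most $Cn^{-\alpha}$. For large $n$ this is less than $\epsilon_n$, which closes the induction.
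\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} and of part 1 of Theorem \ref{thm:manifold}]
Let $\nu_n$ be given by Proposition \ref{prop:round}. For each fixed $f\in\mathcal F_j$ we have $\nu_n(f)\to\mu(f)$. Since $2^{-i}g_i\in\mathcal F_i$, this gives weak convergence.

Fix $i\le J$ and $x\in\X$, and choose $x'\in\X_{J-i}$ with $\dist(x,x')<\delta_{J-i}$. The function $k(x',\cdot)$ is a telescoping sum with one term from each of $\mathcal K_0,\dots,\mathcal K_{J-i}$. Therefore
\[
|P_ng_i(x)-P_\mu g_i(x)|\le2^i\mathcal E(\nu_n-\mu)+(\nu_n+\mu)\big(k_{\delta_{J-i}}(x';\cdot)\big)\le C2^in^{-\alpha}.
\]
By density, this gives the first half of \eqref{K}. For the second half, note that if $x\in B_{\delta_l}(x')$ with $x'\in\X_l$, then $k_\delta(x;\cdot)\le2k_{\delta_l}(x';\cdot)$ for small $\delta$. Part 1 of Proposition \ref{prop:pert} now yields $\err_\Sigma(\nu_n)=O(n^{-\alpha})$. In case (a), replace $n$ by $\lfloor n/2\rfloor$.
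\end{proof}

\section{Sharpness of the general rates}

We now build the examples of Theorem \ref{thm:sharp}. Each consists of two clusters, and the interaction between them is perturbed by Hadamard matrices at all scales. The use of these matrices for discrepancy lower bounds is classical; see \cite{Spencer}.

Let $Z=\{0,1\}^{\mathbb N}$ carry the fair product measure. Write $[a]$ for the cylinder of a finite word $a$, and $x\wedge y$ for the longest common prefix of $x$ and $y$. The two examples differ in a set of words $\mathcal W$ and a number $\gamma>0$:
\begin{itemize}
\item in the first, $\mathcal W$ is the set of all finite words and $\gamma=D-1$;
\item in the second, $\mathcal W=\{0^j:j\ge0\}$ and $\gamma=D$.
\end{itemize}
For $j\geq0$ put
\[
s_j=\lceil\gamma j\rceil+1,\qquad N_j=2^{s_j},\qquad \ell_j=j+s_j+2,\qquad \pi_jx=(x_{j+2},\dots,x_{j+s_j+1}).
\]
If $x\wedge y$ belongs to $\mathcal W$ and has length $j$, and $\pi_jx\neq0$, let
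\[
\psi(x,y)=(-1)^{x_{\ell_j}}(-1)^{\pi_jx\cdot\pi_jy}.
\]
Otherwise let $\psi(x,y)=0$. The integral of $\psi$ in either variable is zero.

\begin{lemma}\label{lem:had}
Let $\xi$ be a positive measure on $Z$ with $2\xi[0],2\xi[1]\in[\frac38,\frac58]$. In the first example, assume that $\xi$ is supported on at most $n$ points. In the second, assume that it takes values in $\frac1n\mathbb Z$. Then
\[
\eta:=\sup_x\Big|\int\psi(x,y)\,d\xi(y)\Big|\ge cn^{-\frac12-\frac1{2(\gamma+1)}}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B_j$ be the set of words of length $j+1$ whose first $j$ letters form a word of $\mathcal W$. We first show that
\begin{equation}\label{eq:had}
\sum_{v\in\{0,1\}^{s_j}}\Big(\xi[bv]-\frac{\xi[b]}{N_j}\Big)^2\le\eta^2\qquad(b\in\mathcal B_j).
\end{equation}
Write $\int\psi(x,y)\,d\xi(y)=\sum_ih_i(x)$, where $h_i$ is the integral over those $y$ for which $x\wedge y$ has length $i$. The series converges boundedly. Each $h_i$ is $(-1)^{x_{\ell_i}}$ times a function of earlier digits, and the $\ell_i$ are distinct. Let $b'$ be $b$ with its last letter changed. On $[b']$,
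\[
h_j(x)=(-1)^{x_{\ell_j}}\sum_v(-1)^{\pi_jx\cdot v}\Big(\xi[bv]-\frac{\xi[b]}{N_j}\Big),
\]
and this function is orthogonal on $[b']$ to every other $h_i$. So its mean square on $[b']$ is at most $\eta^2$. By Parseval's identity, this is \eqref{eq:had}.

Summing over half of the words $v$ and using the Cauchy--Schwarz inequality, we see that both $\xi[b0]$ and $\xi[b1]$ are within $\sqrt{N_j}\,\eta$ of $\xi[b]/2$. Since $\mathcal W$ is closed under taking prefixes, iteration gives
\[
\big|2^{j+1}\xi[b]-2\xi[b_1]\big|\le2^{j+2}\sqrt{N_j}\,\eta\qquad(b\in\mathcal B_j),
\]
where $b_1$ is the first letter of $b$.

Take the least $j$ with $2^jN_j\ge n$. Then $2^jN_j\le Cn$ and $N_j\asymp n^{\gamma/(\gamma+1)}$, so it suffices to prove $\eta\ge c\sqrt{N_j}/n$. This holds if $2^{j+2}\sqrt{N_j}\,\eta\ge\frac18$. Otherwise $\frac14\le2^{j+1}\xi[b]\le1$, and hence
\[
\frac cn\le\frac{\xi[b]}{N_j}\le\frac1{2n}\qquad(b\in\mathcal B_j).
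\]
In the first example, some $[b]$ contains at most $n2^{-j-1}\le N_j/2$ atoms, so at least half of the numbers $\xi[bv]$ vanish. In the second, all these numbers are multiples of $1/n$. In both cases \eqref{eq:had} gives $\eta^2\ge cN_j/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\X=Z\times\{\pm1\}$ with the uniform product measure $\mu$, and let $u(x,\pm1)=\pm1$. Let $\Psi$ be the symmetric kernel that vanishes within each sheet and satisfies $\Psi((x,1),(y,-1))=\psi(x,y)$. For a small absolute constant $\epsilon\le\frac14$ put
\[
k=1+\tfrac12u\otimes u+\epsilon\Psi .
\]
Then $d_\mu=m_\mu=1$ and $A_\mu=I-P_\mu$. We have $A_\mu1=0$ and $A_\mu u=u/2$. On the invariant complement $\{f:\mu(f)=\mu(uf)=0\}$, the norm of $P_\mu$ is at most $\epsilon$. This proves the assertions on the spectrum.

\emph{The metric.} Put $x,x'\in Z$ in the same cell of level $j$ if they share their first $j+1$ digits, and also their first $\ell_i$ digits for each $i\le j$ such that their prefix of length $i$ is in $\mathcal W$. These partitions into cylinders are nested. The number of cells is $2^{\ell_j}$ in the first example, and at most $2^{j+1}+\sum_{i\le j}2^{\ell_i-i}$ in the second. Both numbers are $O(2^{jD})$.

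Within a sheet, let the distance be $2^{-j/m'}$ if the points are first separated at level $j\geq0$. Let the sheets be at distance $1$. This is an ultrametric inducing the product topology. For $2^{-(j+1)/m'}<\delta\le2^{-j/m'}$, the balls of radius $\delta$ are the cells of level $j$ in either sheet. For such $\delta$, the function $k_\delta(x;\cdot)$ vanishes outside one cylinder of length $j+1$ in the sheet opposite to $x$. So \eqref{H} holds. Cylinders are open and closed, and $k(x,\cdot)$ has at most one discontinuity. Hence every sampling scheme satisfies \eqref{K}.

\emph{The error.} Let $\nu=\nu_n$. Put
\[
\beta=\nu(u),\qquad \varphi=\epsilon\int\Psi(\cdot,y)\,d\nu(y),\qquad \varrho=|\beta|+\|\varphi\|.
\]
Then $\mu(\varphi)=\mu(u\varphi)=0$, and $\varrho\le2\epsilon$ for large $n$. We have
\[
d_\nu=1+\tfrac\beta2u+\varphi,\qquad P_\nu u=\beta+\tfrac12u-u\varphi,\qquad
P_\nu g=\nu(g)+\tfrac12\nu(ug)u+O(\epsilon\|g\|).
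\]
Also $1/d_\nu=1-\frac\beta2u-\varphi+O(\epsilon\varrho)$. So, up to multiples of $u$ and errors $O(\epsilon\varrho)$ with absolute constants,
\[
\frac{P_\nu u}{d_\nu}\equiv\tfrac34\beta-\tfrac32u\varphi,\qquad
P_\nu\Big(\frac u{d_\nu}\Big)\equiv\tfrac12\beta-\nu(u\varphi)-u\varphi,\qquad
uP_\nu\Big(\frac1{d_\nu}\Big)\equiv\tfrac14\beta-\tfrac12\nu(u\varphi)+u\varphi .
\]
Let $R=\Lambda_nu-A_\nu u$, with the scalar $\Lambda_n$ of Proposition \ref{prop:pert}. By \eqref{eq:A},
\[
2R\equiv\tfrac{5-\iota}4\beta-\big(1-\tfrac\iota2\big)\nu(u\varphi)-\big(\tfrac52+\iota\big)u\varphi .
\]
Applying $f\mapsto f-\mu(f)-\mu(uf)u$ gives $\|\varphi\|\le C(\|R\|+\epsilon\varrho)$. Applying $\mu$ gives $|\beta|\le C(\|R\|+\|\varphi\|+\epsilon\varrho)$. If $\epsilon$ is small enough, it follows that
\[
\|\varphi\|\le\varrho\le C\|R\|\le C\err_\Sigma(\nu_n).
\]
For large $n$, Lemma \ref{lem:had} applies to the restriction of $\nu$ to $Z\times\{-1\}$ and bounds $\|\varphi\|$ from below. Since $\gamma+1$ equals $m/m'$ in the first example and $(m+m')/m'$ in the second, the theorem follows.
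\end{proof}

\section{Lower bounds on Riemannian manifolds}

In this section we work in the Riemannian setting. We prove \eqref{eq:lower} under an algebraic condition on $E$, and then verify the condition in the three cases of Theorem \ref{thm:manifold}.

A sampling scheme may converge arbitrarily slowly at large scales. We therefore use norms that discount frequencies below $1/t$. For $0<t\le1$ set
\[
\|f\|_{s,t}=t^\kappa\big\|(1+t^2\Delta)^{-\kappa/2}f\big\|_{H^{s+\kappa}} .
\]
This is at most $\|f\|_{H^s}$, and at most $t^\kappa\|f\|_{H^{s+\kappa}}$. Splitting the spectrum of $\Delta$ at $t^{-2}$ shows that, uniformly in $t$,
\[
\|f\|_{s,t}\asymp\inf_{f=f_0+f_1}\big(\|f_0\|_{H^s}+t^\kappa\|f_1\|_{H^{s+\kappa}}\big).
\]
Consequently, an operator that is bounded from $H^s$ to $H^{s-\ell}$ for all $s$ is bounded from $\|\cdot\|_{s,t}$ to $\|\cdot\|_{s-\ell,t}$, uniformly in $t$.

\begin{lemma}\label{lem:norm}
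The following hold uniformly in $t$. Here $f$ and $g$ are bounded Borel functions, $\nu$ is a probability measure and $\mathcal N=\|\nu\|_{-\kappa,t}$.
\begin{enumerate}
\item $\|fg\|_{0,t}\le C\big(\|f\|\,\|g\|_{0,t}+\|g\|\,\|f\|_{0,t}\big)$.
\item $\|g\nu\|_{-\kappa,t}\le\|g\|\,\mathcal N$.
\item If $\nu$ is supported on at most $n$ points, then $\mathcal N^2\ge ct/n$.
\item For every $\epsilon>0$, we have $\|\nu\|_{-\kappa-1,t}\le\epsilon\mathcal N+C_\epsilon t^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta=I-(I-e^{-t^2\Delta})^m$. It has norm at most $2^m$ on bounded functions, and the spectral theorem gives
\[
\|f-\Theta f\|_{L^2}+t^\kappa\|\Theta f\|_{H^\kappa}\le C\|f\|_{0,t}.
\]
Write $fg=(f-\Theta f)g+\Theta f\,(g-\Theta g)+\Theta f\,\Theta g$. Bound the first two terms in $L^2$. Bound the last one in $H^\kappa$ by the Moser inequality
$\|f_1f_2\|_{H^\kappa}\le C(\|f_1\|\,\|f_2\|_{H^\kappa}+\|f_2\|\,\|f_1\|_{H^\kappa})$, for which see \cite[Chapter 13]{Taylor}. This proves part 1.

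Finite measures belong to $H^{-\kappa}$, since $\kappa>m/2$. If $\mathsf p_\tau$ is the heat kernel, then for a finite measure $\xi$,
\[
\|\xi\|^2_{-\kappa,t}=\frac{t^{2\kappa}}{\Gamma(\kappa)}\int_0^\infty e^{-a}a^{\kappa-1}\iint\mathsf p_{at^2}(y,y')\,d\xi(y)\,d\bar\xi(y')\,da .
\]
Positivity of the heat kernel gives part 2. For part 3, keep only the diagonal terms, as in \cite{BDS}. We have $\mathsf p_\tau(y,y)\ge c\tau^{-m/2}$ for $\tau\le1$, and the squares of the weights add up to at least $1/n$. So $\mathcal N^2\ge ct^{2\kappa-m}/n=ct/n$.

Finally, let $(\phi_i)$ be an orthonormal basis with $\Delta\phi_i=\omega_i\phi_i$. Then
\[
\|\nu\|_{-\kappa-1,t}^2=t^{2\kappa}\sum_i(1+\omega_i)^{-1}(1+t^2\omega_i)^{-\kappa}|\nu(\phi_i)|^2 .
\]
The terms with $1+\omega_i\ge\epsilon^{-2}$ contribute at most $\epsilon^2\mathcal N^2$. There are finitely many others, and each is $O_\epsilon(t^{2\kappa})$.
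\end{proof}

Linearizing the eigenvalue equation produces the weight
\[
w_f(x,y)=\Big(1+\frac{d_\mu(x)}{d_\mu(y)}\Big)f(y)-\iota\frac{d_\mu(x)}{d_\mu(y)}f(x)-\frac{P_\mu f(x)}{d_\mu(x)} .
\]
We say that $E$ \emph{separates sides} if, for every $(x,\theta)$, the two functionals $f\mapsto w_f(x,y_\pm)$ are linearly independent on $E$. This property passes to larger spaces.

\begin{prop}\label{prop:lower}
If $E$ separates sides, then there is $c>0$ such that every sampling scheme satisfies \eqref{eq:lower}.
\end{prop}

\begin{proof}
Let $\nu=\nu_n$ and $R=\Lambda_nu-A_\nu u$, with $u$ and $\Lambda_n$ as in Proposition \ref{prop:pert}. Then $\|R\|\le C\err_\Sigma(\nu_n)\to0$. By \eqref{eq:A},
\[
2d_\nu R=P_\nu u+d_\nu Y,\qquad
Y:=P_\nu\Big(\frac u{d_\nu}\Big)-\iota uP_\nu\Big(\frac1{d_\nu}\Big)+(2\Lambda_n-2+\iota)u .
\]
So $Y$ converges uniformly to the smooth function $Y_0=-P_\mu u/d_\mu$. Also $e:=1/d_\nu-1/d_\mu$ tends to zero uniformly. Expanding $d_\nu Y$ around $d_\mu Y_0$ gives the exact identity
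\begin{equation}\label{eq:lin}
\begin{split}
2d_\nu R=Q_a\nu&+d_\mu\big(P_\nu(eu)-\iota uP_\nu e\big)+(d_\nu-d_\mu)(Y-Y_0)\\
&+d_\mu\big((2\Lambda_n-2+\iota)u-Y_0\big),
\end{split}
\end{equation}
where $a=\tilde k\,(w_{u_1},\dots,w_{u_p})$.

We estimate these terms in $\|\cdot\|_{0,t}$, uniformly in $t\in(0,1]$. Let $\mathcal N=\|\nu\|_{-\kappa,t}$. Lemma \ref{lem:fio} and part 2 of Lemma \ref{lem:norm} give
\[
\|P_\nu g\|_{0,t}\le C\|g\|\,\mathcal N\qquad(g\in B(\X)).
\]
Multiplication by a smooth function is bounded for this norm, so the second term on the right of \eqref{eq:lin} is $o(1)\mathcal N$. The same bound shows that
\[
\|d_\nu-d_\mu\|_{0,t}+\|Y-Y_0\|_{0,t}\le C(\mathcal N+t^\kappa).
\]
Both functions tend to zero uniformly. By part 1 of Lemma \ref{lem:norm}, the third term is therefore $o(1)(\mathcal N+t^\kappa)$. The last term is bounded in $H^\kappa$, so it is $O(t^\kappa)$. The left side is $O(\|R\|)$. Hence, for large $n$,
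\[
\|Q_a\nu\|_{0,t}\le C\|R\|+o(1)\mathcal N+Ct^\kappa .
\]

Since $E$ separates sides, Lemma \ref{lem:fio} gives
\[
\mathcal N\le C\|Q_a\nu\|_{0,t}+C\|\nu\|_{-\kappa-1,t}.
\]
Apply part 4 of Lemma \ref{lem:norm} with a small fixed $\epsilon$, and absorb the multiples of $\mathcal N$ on the left. Together with part 3, this yields
\[
c\sqrt{t/n}\le\mathcal N\le C\|R\|+Ct^\kappa
\]
for large $n$, with constants that do not depend on the scheme. Take $t=\vartheta n^{-1/m}$. Then
\[
C\|R\|\ge(c\vartheta^{1/2}-C\vartheta^\kappa)\,n^{-\frac12-\frac1{2m}} .
\]
Since $\kappa>\frac12$, the bracket is positive for a small fixed $\vartheta$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{thm:manifold}]
By Proposition \ref{prop:lower}, it remains to show that $E$ separates sides.

\emph{Case (a).} Here $\iota=0$. Let $E_\tau$ be spanned by the eigenfunctions of $T_\mu$ whose eigenvalues have modulus at least $\tau$. Since $T_\mu:L^2(\mu)\to C(\X)$ is bounded, the uniform closure of $\bigcup_{\tau>0}E_\tau$ contains its range.

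Fix $(x,\theta)$, and suppose that the two functionals are dependent on every $E_\tau$. These spaces are nested, so one nontrivial combination vanishes on all of them, and hence on the range of $T_\mu$. Let $h$ be the kernel of $T_\mu$ with respect to $\mu$. We obtain
\[
c_+h(y_+,\cdot)+c_-h(y_-,\cdot)=c_0\,T_\mu\big(k(x,\cdot)\big)\quad\text{almost everywhere},
\]
with $(c_+,c_-)\ne(0,0)$. The right side is continuous. Each $h(y_\pm,\cdot)$ has a nonzero jump along all of $\partial B_r(y_\pm)$. The closures of the two balls meet only at $x$, because $2r$ is less than the injectivity radius. So $c_+=c_-=0$, a contradiction.

Independence on $E_\tau$ is an open condition on $(x,\theta)$. By compactness, one value $\tau_0$ works for all $(x,\theta)$.

\emph{Case (b).} In this case the constants are independent of $r$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. On that space $U_\mu\ge0$, and $m_\mu>\frac12$ everywhere. So the spectrum in $[0,\frac14]$ consists of finitely many regular eigenvalues. Let $\Pi$ be the orthogonal projection onto the sum of their eigenspaces. We show that $\Pi$ nearly fixes smooth functions in the supremum norm.

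Substitute $y=\exp_x(rv)$ in the integrals. This shows that $r^{-m}d_\mu$ is bounded below, and bounded in every $C^l$. It also gives
\[
U_\mu f(x)=\int_{|v|<1}a_r(x,v)\big(f(x)-f(\exp_x(rv))\big)\,dv,
\]
with $a_r$ bounded in every $C^l$. Hence
\[
\|U_\mu f\|_{C^l}\le C_lr\|f\|_{C^{l+1}},\qquad \|T_\mu f\|\le Cr^{-m/2}\|f\|_2 .
\]
Iterating $f=m_\mu^{-1}(U_\mu f+T_\mu f)$ gives
\begin{equation}\label{eq:iter}
f=m_\mu^{-N}U_\mu^Nf+\sum_{i=0}^{N-1}m_\mu^{-i-1}T_\mu U_\mu^if .
\end{equation}
Apply this to $\Pi f$ and let $N\to\infty$. Since $m_\mu>\frac12$ and the eigenvalues involved are at most $\frac14$, we get $\|\Pi f\|\le Cr^{-m/2}\|f\|_2$.

Now let $\phi$ be smooth, and apply \eqref{eq:iter} to $f=\phi-\Pi\phi$ with $N=m+3$. By the spectral theorem, $\|U_\mu^if\|_2\le4^{N}\|U_\mu^N\phi\|_2$ for $i\le N$. Also $U_\mu^Nf=(I-\Pi)U_\mu^N\phi$. Therefore
\begin{equation}\label{eq:approx}
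\|\phi-\Pi\phi\|\le Cr^{-m/2}\|U_\mu^N\phi\|\le Cr^3\|\phi\|_{C^N}.
\end{equation}

Given $(x,\theta)$, let $\phi(y)=\langle\exp_x^{-1}y,\theta\rangle$ on a ball of fixed radius around $x$. Extend it by a cutoff, with $C^N$ norm bounded uniformly in $(x,\theta)$. For small $r$ we have $\phi(x)=0$, $\phi(y_\pm)=\pm r$, and $|\phi|\le r$ on $B_r(x)$. Since $d_\mu(x)/d_\mu(y_\pm)\ge c$, it follows that
\[
w_\phi(x,y_+)\ge cr,\qquad w_\phi(x,y_-)\le-cr,\qquad w_{\phi^2}(x,y_\pm)\ge cr^2 .
\]
By \eqref{eq:approx}, for $r\le r_0$ these signs are unchanged when $\phi$ and $\phi^2$ are replaced by $\Pi\phi$ and $\Pi(\phi^2)$, which belong to $E$. A $2\times2$ matrix with these signs is invertible.

\emph{Case (c).} Here $d_\mu$ is constant and $m_\mu=1$. The map $f(y)=y\in\mathbb R^{m+1}$ satisfies $P_\mu f=c_rd_\mu f$, where $c_r\in(\cos r,1)$ is the mean of $x\cdot y$ over $y\in B_r(x)$. So its components are eigenfunctions with the regular eigenvalue $1-c_r$, and
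\[
w_f(x,y_\pm)=(2\cos r-\iota-c_r)\,x\pm2\sin r\,\theta .
\]
The coefficient of $x$ is positive if $\iota=0$ and $r\le\pi/3$, and negative if $\iota=1$. In both cases the two vectors are linearly independent.
\end{proof}

\end{document}
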